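# Adjusted Empirical Likelihood for Time Series Models at False Parameter Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted empirical likelihood for ARMA models appends one pseudo-observation, at level $a_n=\log(n)/2$, to $n$ periodogram estimating functions. The largest periodogram ordinates are also of order $\log n$. We show that the two compete at every false parameter value, and we determine the outcome for Gaussian series and any number of parameters. The statistic is asymptotic to $2n\min(\Gamma,2)/\log n$, where $\Gamma$ solves a moment problem and has a closed form for autoregressions. There are three phases. Under a nondegeneracy condition their fluctuations have orders $n/\log^2n$, $n/\log^3n$ and $\sqrt n/\log^2n$, and we find all three limit laws explicitly. We also obtain the limit law of the maximum empirical likelihood estimator in a false submodel, at the rate $(\log n)^{-1/2}$.

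## 1. Introduction

Owen (1988) introduced empirical likelihood (EL) for independent data. Monti (1997) applied it to Whittle's estimating equations, and Nordman and Lahiri (2006) developed a general frequency domain theory. Chen, Variyath and Abraham (2008) proposed the adjusted empirical likelihood (AEL), in which a pseudo-observation makes the constraint solvable. Piyadi Gamage, Ning and Gupta (2016) combined this device with Monti's statistic, using the customary level $a_n=\log(n)/2$.

For the ARMA estimating functions with the variance profiled out, the constraint is in fact always solvable (Section 2). At the true parameter the pseudo-observation is asymptotically negligible. It is therefore natural to ask where it does change the likelihood, and whether the constant $1/2$ matters. Both questions concern false parameter values, where much less is known.

Chen et al. (2008) and Liang and Chen (2023) gave polynomial lower bounds on the divergence of EL statistics at false values. Emerson and Owen (2009) gave a deterministic upper bound for the AEL, which is asymptotic to $2n/a_n$ here. The closest work is that of Ghosh and Chaudhuri (2019). For a biased scalar estimating function of independent observations, they showed that an extreme observation takes an abnormally large weight and governs the leading order of the EL statistic. Schennach (2007) proved that a misspecified EL estimator with unbounded moment functions is not root-$n$ consistent. To our knowledge, these works leave open the limit law of the statistic and the rate and limit law of the estimator.

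We obtain all of these for the periodogram, in any dimension and with or without adjustment. The logarithmic level turns out to be critical, so that its constant determines the phase boundaries.

Section 2 defines the statistic. Section 3 gives its growth and Section 4 its limit distributions. Section 5 treats estimation, and Section 6 solves the autoregressive case and gives examples. Section 7 discusses limitations. The proofs are in the appendices.

## 2. Adjusted Empirical Likelihood Based on the Periodogram

Let $Z_1,\dots,Z_T$ be observations of a causal, invertible Gaussian ARMA process with spectral density $f$. Its orders need not be those of the fitted model. Put
$$n=\lfloor (T-1)/2\rfloor,\qquad L=\log n,\qquad \omega_j=2\pi j/T,$$
and let $I(\omega_j)$ be the periodogram. We write $\langle h\rangle=\pi^{-1}\int_0^\pi h(\omega)\,d\omega$. A prime denotes transposition and a dot denotes differentiation in $\omega$.

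The fitted ARMA$(p,q)$ model has parameter $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)'$ of dimension $k=p+q$. Let
$$g_\beta(\omega)=\frac{|\theta(e^{-i\omega})|^2}{|\phi(e^{-i\omega})|^2},\qquad d_\beta=\frac{\partial\log g_\beta}{\partial\beta}.$$
The parameter space $\mathbb B$ is the open set of causal, invertible $\beta$ for which the components of $d_\beta$ are linearly independent. Kolmogorov's formula gives $\langle d_\beta\rangle=0$.

The profile estimating functions are
$$\psi_j=\frac{I(\omega_j)}{g_\beta(\omega_j)}\Big\{d_\beta(\omega_j)-\frac1n\sum_{i=1}^n d_\beta(\omega_i)\Big\},\qquad j=1,\dots,n,$$
with average $\bar\psi$. Weights proportional to $g_\beta(\omega_j)/I(\omega_j)$ give them mean zero, so the unadjusted likelihood always exists.

With the pseudo-observation $-a_n\bar\psi$, the AEL statistic in dual form is
$$W^*(\beta)=2\max_\lambda\Big\{\sum_{j=1}^n\log(1+\lambda'\psi_j)+\log(1-a_n\lambda'\bar\psi)\Big\}.\tag{2.1}$$
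We take $a_n=cL$ with $c\ge0$ fixed. The customary choice is $c=1/2$, and $c=0$ gives the unadjusted statistic $W(\beta)$.

## 3. Growth of the Statistic at False Parameter Values

Suppressing the dependence on $\beta$, put
$$v=(f/g_\beta)\,d_\beta,\qquad \mu=\langle v\rangle,\qquad m_s(\ell)=\langle(\ell'v)^s\rangle .$$
We call $\beta$ *false* if $\mu\ne0$. In a model of the correct orders, every value other than the true one is false (Åström and Söderström, 1974). Define
$$K=\{\ell\in\mathbb R^k:\ 1+\ell'v(\omega)\ge0\text{ for all }\omega\},\qquad \Gamma=\max_{\ell\in K}m_1(\ell).$$
For $\ell\ne0$, the function $\ell'd_\beta$ is nonzero and has mean zero, so it takes both signs. Hence $K$ is a compact convex neighbourhood of the origin, and $\Gamma>0$ exactly when $\beta$ is false. When $c\Gamma>1$, define also
$$\Lambda=\min\{m_2(\ell):\ \ell\in K,\ c\,m_1(\ell)=1\}.$$

**Theorem 1.** *(a) Uniformly on compact subsets of $\mathbb B$, with $1/0=\infty$,*
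$$\frac{L}{2n}W^*(\beta)\ \to_p\ \min(\Gamma,1/c).$$

*(b) If $c\Gamma<1$, then $W(\beta)-W^*(\beta)\to_p-2\log(1-c\Gamma)$.*

*(c) Uniformly on compact sets on which $c\Gamma>1$,*
$$W^*(\beta)=\frac{2n}{a_n}-\frac{2n}{L^2}\{\Lambda+o_p(1)\}.$$

Thus the customary adjustment changes the statistic by a bounded amount where $\Gamma<2$. Where $\Gamma>2$ it removes a fraction $1-2/\Gamma$ of the statistic, and the likelihood surface is flat to first order. Appendix A contains the proof.

## 4. Limit Distributions

There is a second threshold. For false $\beta$, let
$$Q=\langle vv'\rangle,\qquad \ell_0=\frac{Q^{-1}\mu}{\mu'Q^{-1}\mu},\qquad u=\ell_0'v,\qquad \gamma=\frac1{\max_\omega\{-u(\omega)\}}.$$
Since $\gamma\ell_0\in K$ and $m_1(\ell_0)=1$, we have $0<\gamma\le\Gamma$. Equality holds when $k=1$. The three phases are
$$\text{I}:\ c\Gamma<1,\qquad\quad \text{II}:\ c\gamma<1<c\Gamma,\qquad\quad \text{III}:\ c\gamma>1 .$$

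In the first two phases consider the convex program
$$\text{minimize } J(\ell)\text{ over }K\cap\mathcal A,\qquad
(J,\mathcal A)=\begin{cases}(-m_1,\ \mathbb R^k)&\text{in phase I},\\ (m_2,\ \{c\,m_1=1\})&\text{in phase II}.\end{cases}\tag{4.1}$$
Let $\ell^*$ be a solution, $\mathcal V$ the direction space of $\mathcal A$, and $R$ the constant Hessian of $J$. The nonnegative analytic function $h=1+\ell^{*\prime}v$ has finitely many zeros $\alpha_1,\dots,\alpha_r$ in $[0,\pi]$. We call $\beta$ *regular* if the following conditions hold.

- **(R1)** $\kappa_i=\ddot h(\alpha_i)>0$ for each $i$.
- **(R2)** The $v(\alpha_i)$ are linearly independent functionals on $\mathcal V$, and $\nabla J(\ell^*)=\sum_i\nu_iv(\alpha_i)$ on $\mathcal V$ with every $\nu_i>0$.
- **(R3)** With $b_i=\dot v(\alpha_i)/\sqrt{\kappa_i}$, the matrix $G=R+\sum_i\nu_ib_ib_i'$ is positive definite on $\mathcal T=\{w\in\mathcal V: w'v(\alpha_i)=0\text{ for all }i\}$.

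These are the usual nondegeneracy conditions of semi-infinite programming (Hettich and Kortanek, 1993). Since $v$ is even and periodic, $b_i=0$ when $\alpha_i\in\{0,\pi\}$.

In phase I, (R2) reads $\langle v\rangle+\sum_i\nu_iv(\alpha_i)=0$, and multiplying by $\ell^*$ gives $\sum_i\nu_i=\Gamma$. So $\beta$ would solve the Whittle equations if spectral lines of total relative mass $\Gamma$ were added to $f$ at the frequencies $\alpha_i$.

Let $\Pi_1,\dots,\Pi_r$ be independent Poisson processes on $\mathbb R^2$ with intensity $(2\pi)^{-1/2}e^{-\zeta}\,dt\,d\zeta$. They will describe the largest ordinates near the $\alpha_i$. Put
$$M_i(z)=\max_{(t,\zeta)\in\Pi_i}(\zeta-t^2/2-tz),\qquad
Y=\min_{w\in\mathcal T}\Big\{\tfrac12w'Rw+\sum_i\nu_iM_i(b_i'w)\Big\}.\tag{4.2}$$
A single process $M_i$ is familiar from convex hulls of Gaussian samples (Eddy, 1980; Calka and Yukich, 2015). The coupled minimum $Y$ also has an explicit law. Let $D$ be a matrix whose columns form a basis of $\mathcal T$, and set
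$$G^-=D(D'GD)^{-1}D',\qquad P_{ij}=b_i'G^-b_j\,\nu_j,$$
with $G^-=0$ if $\mathcal T=\{0\}$.

**Proposition 1.** *The variable $Y$ has the distribution of*
$$\frac12\sum_{i,j}\nu_iP_{ij}\xi_i\xi_j-\sum_i\nu_i\log\eta_i .\tag{4.3}$$
*Here $\xi\sim N(0,I_r)$, and $S$ is an independent random subset of $\{1,\dots,r\}$ with $\Pr(S\supset S_0)=\det(P_{ij})_{i,j\in S_0}$. Given $(\xi,S)$, the $\eta_i$ are independent gamma variables with unit scale. Their shape is $2$ for $i\in S$ and $1$ otherwise.*

Put $\rho_i=\pi\kappa_i/2$ if $0<\alpha_i<\pi$, and $\rho_i=2\pi\kappa_i$ otherwise. Let $e_n=\frac12\sum_i\nu_i\log(\rho_iL)$.

**Theorem 2.** *Let $\beta$ be false.*

*(I) If $\beta$ is regular and in phase I, then*
$$\frac{L^2}{2n}W^*(\beta)-\Gamma L-e_n\ \to_d\ -m_2(\ell^*)-Y .$$

*(II) If $\beta$ is regular and in phase II, then*
$$\frac{L^3}{2n}W^*(\beta)-\frac{L^2}{c}+\Lambda L-e_n\ \to_d\ 2m_3(\ell^*)-Y .$$

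*(III) If $\beta$ is in phase III, then for the constants $w_n^*$ defined in (C.4),*
$$\frac{a_n^2}{\sqrt n}\{W^*(\beta)-w_n^*\}\ \to_d\ N\Big(0,\ 4\langle u^4\rangle+16\big\langle u^2(u-\langle u^2\rangle)^2\big\rangle\Big).$$

The unadjusted statistic is always in phase I. Proposition 1 is proved in Appendix B and Theorem 2 in Appendix C.

## 5. Estimation in a False Submodel

Let $\vartheta\mapsto\beta(\vartheta)\in\mathbb B$ be a smooth submodel on a compact Euclidean set, and let $\hat\vartheta$ be a measurable minimizer of $W^*\{\beta(\vartheta)\}$. This estimator arises when nuisance parameters are profiled under a false hypothesis. It is also the (adjusted) maximum EL estimator of a misspecified, overidentified model.

Suppose that $\Gamma(\vartheta)=\Gamma\{\beta(\vartheta)\}$ has a unique minimizer $\vartheta^*$, which is an interior point. Suppose also that $\beta(\vartheta^*)$ is false, regular and in phase I. Appendix D shows that $\Gamma$ and the $\alpha_i$ are then smooth near $\vartheta^*$. Define $Y(x)$ by (4.2) after replacing each point $(t,\zeta)$ of $\Pi_i$ by
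$$\big(t-\sqrt{\kappa_i}\,x'\nabla\alpha_i(\vartheta^*),\ \zeta\big).$$
This is a stationary random field with marginal law (4.3).

**Theorem 3.** *In this setting, assume that $H=\nabla^2\Gamma(\vartheta^*)$ is positive definite. Then*
$$\sqrt{\log n}\,(\hat\vartheta-\vartheta^*)\ \to_d\ \arg\min_x\{\tfrac12x'Hx-Y(x)\}.$$
*The minimizer is almost surely unique. Its law is nondegenerate if $\nabla\alpha_i(\vartheta^*)\ne0$ for some $i$.*

The proof is in Appendix D. If instead $c\Gamma>1$ throughout the submodel, Theorem 1 shows that the adjustment changes the limiting criterion. The EL estimator approaches the minimizers of $\Gamma$, while the AEL estimator approaches the maximizers of $\Lambda$.

## 6. Autoregressive Models

Let the fitted model be AR$(p)$, and let the data be autoregressive of order at most $p$. Write $A=|\phi(e^{-i\omega})|^2$, and let $A_0$ be the same function at the true value $\beta_0$. Let $\Sigma_\beta$ and $\Sigma_0$ be the corresponding $(p+1)\times(p+1)$ autocovariance matrices for unit innovation variance.

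**Proposition 2.** *If $\lambda_1$ is the largest eigenvalue of $\Sigma_\beta^{-1}\Sigma_0$, then*
$$\Gamma=\lambda_1\langle A_0/A\rangle-1.\tag{6.1}$$
*This eigenvalue is simple for almost every $\beta$. Whenever it is simple, the phase I program is regular and*
$$Y=_d\sum_{0<\alpha_i<\pi}\nu_i(\xi_i^2/2-\log\eta_i)-\sum_{\alpha_i\in\{0,\pi\}}\nu_i\log\eta_i .$$
*All variables here are independent. The $\eta_i$ have shape $2$ in the first sum and shape $1$ in the second.*

The proof, in Appendix E, uses Carathéodory's theorem in the manner of Pisarenko (1973). In the examples we take $c=1/2$ and $0<a<1$.

### 6.1 AR(1) model

Formula (6.1) becomes
$$\Gamma=\Big\{1+\frac{(\phi-\phi_0)^2}{1-\phi^2}\Big\}\max\Big(\frac{1-\phi}{1-\phi_0},\frac{1+\phi}{1+\phi_0}\Big)-1 .$$
Suppose we test for white noise, $\phi=0$, when $\phi_0=a$. Then $\Gamma=a(1+a)/(1-a)$, which equals $2$ at
$$a^*=(\sqrt{17}-3)/2\approx0.56 .$$
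For $a<a^*$ the statistic has reflected Gumbel fluctuations of order $n/\log^2n$. For $a>a^*$ it has normal fluctuations of order $\sqrt n/\log^2n$.

### 6.2 AR(2) model

For the same data, test $\beta=0$ in the AR(2) model. The function $u$ is the projection of $1$ on the span of $v$, scaled to have mean one. That span is the orthogonal complement of $A_0$ in
$$\{N/A_0:\ N\text{ a cosine polynomial of degree at most }2\}.$$
This space contains both $1$ and $A_0$. Hence $u=1+(a+a^{-1})\cos\omega$ and $\gamma=a/(1-a+a^2)<1$. Since $\Gamma$ is at least its AR(1) value, every $a>a^*$ gives phase II.

Here $\ell^*$ is an endpoint of a chord through the interior of $K$. It is regular unless $A_0h$ is proportional to $1-\cos^2\omega$ or to $(1\pm\cos\omega)^2$. At each of these three points of $K$, $m_1$ is a rational function of $a$ that vanishes at $a=0$, so it equals $2$ only finitely often. Theorem 2(II) therefore applies for all but finitely many $a>a^*$.

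### 6.3 A misspecified estimator

Let $Z_t=aZ_{t-2}+\epsilon_t$ with $a<a^*$. Fit $\beta(\vartheta)=(\vartheta,0)'$ by the AR(2) equations, over a compact subinterval of $(-1,1)$ with $0$ in its interior.

At $\vartheta=0$ the eigenvalue $\lambda_1=1/(1-a)$ is simple, and $\Gamma(0)=a(1+a)/(1-a)<2$. The trial vector $(1,-2\vartheta,1)'$ gives $\lambda_1\ge(1+a+2\vartheta^2)/(1-a^2)$. Also
$$\langle A_0/A\rangle=\frac{1+a^2-2a\vartheta^2}{1-\vartheta^2}\ge1+a^2 .$$
Thus $\Gamma(\vartheta)\ge\Gamma(0)+2\vartheta^2$, so $\vartheta^*=0$ and $H>0$.

Near $0$ the leading eigenvector is $(1,s,1)'$, where $s=-2\cos\alpha_1$ maximizes
$$\frac{2+2a+s^2}{2+2\vartheta^2+4\vartheta s+s^2}.$$
This gives $d\alpha_1/d\vartheta=-(1+a)/a\neq0$ at $\vartheta=0$. By Theorem 3, both the EL and the AEL estimators converge to $0$ at the exact rate $(\log n)^{-1/2}$. The lag-one sample autocorrelation estimates the same value at the rate $n^{-1/2}$.

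## 7. Discussion

The level $\log(n)/2$ was proposed as a default for independent data. For the periodogram it has the order of the sample extremes. In phase I the extremes determine the leading term of the statistic. In phase II the pseudo-observation determines the leading term, and the extremes still drive the fluctuations. In phase III the extremes no longer contribute.

Some cases remain open. We give no limit laws on the boundaries $c\Gamma=1$ and $c\gamma=1$, or at irregular points of phases I and II. Regularity is proved to hold almost everywhere only in phase I of autoregressions, although Theorems 1 and 2(III) do not need it. The noise is assumed Gaussian. Finally, the expansions proceed on a logarithmic scale, and we make no claim about their accuracy in small samples.

## Appendix A

*Proof of Theorem 1.* Estimates in this appendix are uniform for $\beta$ in a compact set and $\ell$ in a bounded set. Write $v_j=v(\omega_j)$.

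Taking the discrete Fourier transform of the true ARMA equation leaves a bounded number of end terms. Therefore
$$I(\omega_j)/f(\omega_j)=|\varepsilon_j+T^{-1/2}V_T'\chi(\omega_j)|^2.\tag{A.1}$$
Here $\varepsilon_1,\dots,\varepsilon_n$ are independent standard complex normal variables, $V_T=O_p(1)$ is a real vector of fixed dimension, and $\chi$ is bounded and nonrandom. The $E_j=|\varepsilon_j|^2$ are independent standard exponential variables. The centring term in $\psi_j$ is $O(1/n)$, so
$$\max_j|\psi_j-E_jv_j|=O_p(n^{-1/3}).\tag{A.2}$$
Summation by parts and Kolmogorov's maximal inequality then give
$$n^{-1}\sum_j(\ell'\psi_j)^s=s!\,m_s(\ell)+O_p(n^{-1/3}),\qquad s\le4.\tag{A.3}$$

On every fixed frequency interval, $\max E_j/L\to_p1$. By equicontinuity,
$$\max_j(-E_j\ell'v_j)/L\to_p\max_\omega\{-\ell'v(\omega)\}$$
uniformly for $|\ell|=1$, and the limit is bounded away from zero. Put $K_n=\{\ell:L+E_j\ell'v_j\ge0\text{ for all }j\}$. For each $\epsilon>0$, with probability tending to one,
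$$(1-\epsilon)K\subset K_n\subset(1+\epsilon)K.\tag{A.4}$$

**Lemma 1.**
$$\frac{L}{2n}W^*=\max\Big\{m_1-\frac{m_2}{L}+\frac{2m_3}{L^2}:\ \ell\in K_n,\ c\,m_1(\ell)\le1\Big\}+O_p(L^{-3}).$$

*Proof.* Put $\lambda=\ell/L$ in (2.1), and write
$$F_n(\ell)=\sum_j\log(1+\ell'\psi_j/L).$$
Let $\mathcal D$ be the closure of the domain of (2.1) in the variable $\ell$, and let $\mathcal D_1$ be the feasible set of the lemma. Put $\epsilon_n=n^{-1/4}$. By (A.2)–(A.4), with probability tending to one both sets lie in a fixed ball, and each contains $1-\epsilon_n$ times the other.

For the upper bound use $\log(1+x)\le x-x^2/2+x^3/3$ and (A.3). The last logarithm in (2.1) is bounded above on $\mathcal D$.

For the lower bound restrict $\ell$ to $(1-\epsilon_n)\mathcal D$, where that logarithm is $O(L)$. For $x\ge-1+\epsilon_n$,
$$\log(1+x)\ge x-x^2/2+x^3/3-Cx^4-CL\,1(x<-1/2).$$
The fourth powers sum to $O_p(n/L^4)$. The indicator requires $E_j\ge\delta L$ for a fixed $\delta>0$, which holds for only $O_p(n^{1-\delta})$ indices. Finally, rescaling $\ell$ by $1-O(\epsilon_n)$ changes the polynomial by $O(\epsilon_n)$. ∎

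Part (a) follows from Lemma 1 and (A.4).

For (b), let $\hat\ell$ and $\hat\ell_a$ be the unadjusted and adjusted maximizers. Since $F_n(\ell)\le n\ell'\bar\psi/L$, part (a) shows that $\hat\ell'\bar\psi$ and $\hat\ell_a'\bar\psi$ are at least $\Gamma-o_p(1)$. By (A.2)–(A.4) they are at most $\Gamma+o_p(1)$. Evaluating each objective at the other maximizer gives
$$-2\log(1-c\hat\ell_a'\bar\psi)\le W-W^*\le-2\log(1-c\hat\ell'\bar\psi),$$
which proves (b).

For (c), with probability tending to one $K_n$ contains a point at which $c\,m_1$ exceeds $1$ by a fixed amount. For large $n$, moving towards this point increases the objective of Lemma 1. The maximum is therefore attained on $\{c\,m_1=1\}$, and
$$\frac L{2n}W^*=\frac1c-\frac1L\min_{K_n\cap\{cm_1=1\}}\Big(m_2-\frac{2m_3}L\Big)+O_p(L^{-3}).\tag{A.5}$$
The function $t\mapsto\min\{m_2(\ell):\ell\in K,\ m_1(\ell)=t\}$ is bounded and convex on $[0,\Gamma]$. It is thus uniformly Lipschitz near $1/c$. By (A.4) and homogeneity, the minimum in (A.5) tends to $\Lambda$. ∎

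## Appendix B

*Proof of Proposition 1.* We count the configurations of Poisson points that satisfy the optimality conditions for (4.2). Let $\varphi$ be the standard normal density.

The function $M_i$ is the upper envelope of a Poisson process of lines $z\mapsto s+\tau z$ with intensity $e^{-s}\varphi(\tau)\,ds\,d\tau$. Locally it is a maximum of finitely many lines. At a given $z$, write the height of a line as $z^2/2-\log\eta$. The intensity becomes
$$\varphi(\tau-z)\,d\tau\,d\eta.\tag{B.1}$$
In particular, the probability that no line is higher at $z$ is $e^{-\eta}$.

Pairs of lines with slopes $\tau^-<\tau^+$, crossing at $z$ at the height indexed by $\eta$, have intensity
$$\eta\,(\tau^+-\tau^-)\varphi(\tau^--z)\varphi(\tau^+-z)\,d\tau^-d\tau^+dz\,d\eta.$$
Now $\iint_{x<t<y}(y-x)\varphi(x)\varphi(y)\,dx\,dy=\varphi(t)$. Hence the pairs whose slopes enclose a given $\tau$ have intensity
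$$\eta\,\varphi(\tau-z)\,dz\,d\eta.\tag{B.2}$$

For $S\subset\{1,\dots,r\}$, let $P^S$ be the matrix whose $i$th row is that of $P$ for $i\in S$ and that of $I-P$ otherwise. Suppose $P^S$ is invertible. A *configuration of type $S$* consists of two lines of $\Pi_i$ for each $i\in S$ and one line for each $i\notin S$. In the first case let $z_i$ be the crossing point, and in the second let $\tau_i$ be the slope.

These $r$ numbers determine a unique $\xi$ for which they are the corresponding coordinates of
$$z=-P\xi,\qquad\tau=(I-P)\xi .$$
Use the same equations to define the remaining coordinates, and put $w=-G^-\sum_i\nu_i\xi_ib_i$. Then
$$z_i=b_i'w,\qquad \tau_i-z_i=\xi_i,\qquad Rw+\sum_i\nu_i\tau_ib_i=0\ \text{ on }\mathcal T.$$
Call the configuration *optimal* if, for every $i$, the chosen lines are the only highest lines at $z_i$, and if $\tau_i$ lies strictly between the two slopes for $i\in S$.

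There is at most one optimal configuration. Indeed, given one, moving from $w$ to $w+\Delta$ within $\mathcal T$ changes the objective by
$$\tfrac12\Delta'R\Delta+\sum_i\nu_i\{M_i(z_i+b_i'\Delta)-M_i(z_i)-\tau_ib_i'\Delta\}\ge0.$$
Equality forces $R\Delta=0$ and $b_i'\Delta=0$ for $i\in S$. The vector $e=(b_i'\Delta)_i$ then satisfies $Pe=e$, and so $P^Se=0$. Thus $e=0$, and $\Delta=0$ by (R3). Hence $w$ is the unique minimizer, and it determines $S$ and the lines.

Apply the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) with (B.1) and (B.2), and change variables from $(z_S,\tau_{S^c})$ to $\xi$. The expected number of optimal configurations of type $S$ with parameters in $d\xi\,d\eta$ is
$$|\det P^S|\prod_{i=1}^r\varphi(\xi_i)\,\eta_i^{1(i\in S)}e^{-\eta_i}\,d\xi\,d\eta.\tag{B.3}$$
Consequently $\sum_S|\det P^S|\le1$. On the other hand, multilinearity gives $\sum_S\det P^S=\det I=1$.

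It follows that all these determinants are nonnegative, that an optimal configuration exists almost surely, and that (B.3) is its law. Multilinearity also gives $\sum_{S\supset S_0}\det P^S=\det(P_{ij})_{i,j\in S_0}$. The minimum equals
$$\tfrac12w'Rw+\sum_i\nu_i(z_i^2/2-\log\eta_i)=\tfrac12w'Gw-\sum_i\nu_i\log\eta_i,$$
which is (4.3). ∎

## Appendix C

*Proof of Theorem 2.* The first two parts rest on the following lemma.

**Lemma 2.** *If (4.1) is regular and $J_1$ is continuous, then*
$$L\Big\{\min_{K_n\cap\mathcal A}(J+J_1/L)-J(\ell^*)\Big\}+e_n\ \to_d\ J_1(\ell^*)+Y.$$

*Proof.* For $\Delta\in\mathcal V$, (R2) gives
$$J(\ell^*+\Delta)-J(\ell^*)=\sum_i\nu_i\Delta'v(\alpha_i)+\tfrac12\Delta'R\Delta.\tag{C.1}$$
Suppose $\ell^*+\Delta$ also solves (4.1). Every term on the right is then nonnegative, so $\Delta\in\mathcal T$ and $R\Delta=0$. The nonnegative function $h+\Delta'v$ vanishes at $\alpha_i$, so $b_i'\Delta=0$. By (R3), $\Delta=0$. Thus $\ell^*$ is unique.

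*The large ordinates.* Put
$$t_{ij}=\sqrt{\kappa_iL}\,(\omega_j-\alpha_i),\qquad \zeta_{ij}=E_j-L+\tfrac12\log(\rho_iL).$$
There are asymptotically $n/(\pi\sqrt{\kappa_iL})$ frequencies per unit of $t$. By independence, the point processes $\{(t_{ij},\zeta_{ij})\}_j$ converge jointly to the $\Pi_i$, in the vague topology on $\mathbb R\times(-\infty,\infty]$. At an endpoint the limit instead has twice the intensity on a half-line. This leaves the law of $M_i(0)$ unchanged, and only that value is used there because $b_i=0$.

Let $\delta_j=\sqrt L\min_i|\omega_j-\alpha_i|$ and
$$U_n=\max_j\{E_j-L+\tfrac12\log L-2\log(2+\delta_j)\}.$$
A union bound gives $\Pr(U_n>x)\le Ce^{-x}$.

It suffices to argue along subsequences. By Skorokhod's theorem we may then assume that, almost surely, the point processes converge, $U_n$ is bounded above, and (A.4) holds eventually for every $\epsilon$. Constants below may depend on the sample point.

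*Local form of the program.* For $\ell=\ell^*+\Delta$ write
$$w=\sqrt L\,\Delta,\qquad y_i=L\Delta'v(\alpha_i)+\tfrac12\log(\rho_iL).$$
By (C.1),
$$L\{J(\ell)-J(\ell^*)\}+e_n=\sum_i\nu_iy_i+\tfrac12w'Rw.$$
The $j$th constraint of $K_n$ is
$$L\{h(\omega_j)+\Delta'v_j\}\ge E_j-L-(E_j-L)^2/E_j.\tag{C.2}$$
For bounded $t_{ij}$ and $\Delta\to0$, Taylor's formula turns this into
$$y_i\ge\zeta_{ij}-t_{ij}^2/2-t_{ij}b_i'w-(E_j-L)^2/E_j+o(1).\tag{C.3}$$
The fraction is nonnegative, and it tends to zero when $\zeta_{ij}$ is bounded.

*Upper bound.* Fix $w_0\in\mathcal T$ and numbers $y_i>M_i(b_i'w_0)$. By (R2), these $y_i$ are realized by some $\Delta=w_0/\sqrt L+O(L^{-1}\log L)$ in $\mathcal V$. By (R1), the left side of (C.2) is at least
$$\delta_j^2/C-C\delta_j-C-\tfrac12\log L$$
for all $j$. The bound on $U_n$ gives (C.2) whenever $\delta_j$ exceeds a large constant. The remaining constraints hold eventually, by (C.3) and the convergence of the point processes. So the upper limit in the lemma is at most $J_1(\ell^*)+Y$.

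*Lower bound.* Take minimizers. They satisfy $\Delta\to0$, by (A.4) and the uniqueness of $\ell^*$. For interior $\alpha_i$, apply (C.3) near one point of $\Pi_i$ with $t>0$ and one with $t<0$. For an endpoint, use any point. This gives
$$y_i\ge|b_i'w|/C-C.$$
Together with the upper bound, it shows that $y_i$, $b_i'w$ and $w'Rw$ are bounded. Hence $w'v(\alpha_i)\to0$. By (R3), $w$ is bounded and its limit points lie in $\mathcal T$.

Along a subsequence with $w\to w_0$, apply (C.3) near each point of $\Pi_i$. This gives $\liminf y_i\ge M_i(b_i'w_0)$, and the lemma follows. ∎

In phase I the constraint $c\,m_1\le1$ in Lemma 1 is inactive with probability tending to one. Lemma 2 with $J_1=m_2$ gives (I). Equation (A.5) and Lemma 2 with $J_1=-2m_3$ give (II).

*Proof of (III).* The point $\ell_0/c$ minimizes $m_2$ on $\{c\,m_1=1\}$, and it is now interior to $K$. Hence there are $\delta>0$ and a neighbourhood of $\ell_0/c$ on which $\ell'\psi_j/L\ge-1+\delta$ for all $j$, with probability tending to one.

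Choose a convex function $\Phi$ on $\mathbb R$, with bounded second and third derivatives, that equals $x-\log(1+x)$ for $x\ge-1+\delta$. Put $\Phi_L(x)=L^2\Phi(x/L)$ and
$$\hat q_n(\ell)=n^{-1}\sum_j\Phi_L(\ell'\psi_j),\qquad q_n(\ell)=\langle\mathrm E\,\Phi_L(E_1\ell'v)\rangle.$$
Since $|\Phi_L''(x)-1|\le C|x|/L$, both functions converge to $m_2$ in $C^2$ on bounded sets, the first in probability.

Let $\tilde\ell$ minimize $\hat q_n$ subject to $c\ell'\bar\psi=1$, and let $\ell_n$ minimize $q_n$ subject to $c\ell'\mu=1$. Both tend to $\ell_0/c$. Define
$$w_n^*=2n/a_n-2nL^{-2}q_n(\ell_n).\tag{C.4}$$

Near $\ell_0/c$ we have $F_n(\ell)=nL^{-1}\ell'\bar\psi-nL^{-2}\hat q_n(\ell)$. So, with probability tending to one, $\nabla F_n(\tilde\ell)$ is a positive multiple of $\bar\psi$. By concavity, $\tilde\ell$ then maximizes $F_n$ on $\{c\ell'\bar\psi\le1\}$. The last logarithm in (2.1) is bounded above, and it equals $-L$ at $(1-1/n)\tilde\ell$. Therefore
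$$W^*=2n/a_n-2nL^{-2}\hat q_n(\tilde\ell)+O_p(L).$$

We have $\nabla q_n(\ell_n)=\tau_n\mu$ with $\tau_n\to2\langle u^2\rangle/c$. By (A.1), both $\bar\psi-\mu$ and $\nabla(\hat q_n-q_n)(\ell_n)$ are $O_p(n^{-1/2})$. The limiting Hessian is positive definite, so $\tilde\ell-\ell_n=O_p(n^{-1/2})$ and
$$\hat q_n(\tilde\ell)=\hat q_n(\ell_n)-\tau_n\ell_n'(\bar\psi-\mu)+O_p(n^{-1}).$$

Replacing $\psi_j$ by $E_jv_j$ on the right costs $O_p(n^{-1})$. Indeed, by (A.1) the first-order Taylor term is $T^{-1/2}V_T'$ times an average of independent vectors with bounded variances. These vectors are centred because the phase of $\varepsilon_j$ is uniform. The second-order term is $O_p(n^{-1})$ because $\Phi_L''$ is bounded.

In the centred sums that remain, a variance bound lets us replace $\Phi_L(x)$ by $x^2/2$ and $\ell_n$ by $\ell_0/c$. Thus
$$\frac{a_n^2}{\sqrt n}(W^*-w_n^*)=-\frac1{\sqrt n}\sum_j\big\{(E_j^2-2)u(\omega_j)^2-4\langle u^2\rangle(E_j-1)u(\omega_j)\big\}+o_p(1).$$
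Lyapunov's theorem completes the proof, since $\operatorname{var}E_j=1$, $\operatorname{var}E_j^2=20$ and $\operatorname{cov}(E_j,E_j^2)=4$. ∎

## Appendix D

*Proof of Theorem 3.*

*Smoothness.* By (R1), for $(\ell,\vartheta)$ near $(\ell^*,\vartheta^*)$ the function $1+\ell'v$ has exactly one local minimum near each $\alpha_i$. At an endpoint this minimum stays at the endpoint, by symmetry. Its value $h_i(\ell,\vartheta)$ is smooth. At $(\ell^*,\vartheta^*)$ it has gradient $v(\alpha_i)$ and Hessian $-b_ib_i'$ in $\ell$.

Locally $K=\{h_i\ge0\text{ for all }i\}$. By (R2) and (R3), the system
$$\mu+\sum_i\nu_i\nabla_\ell h_i=0,\qquad h_1=\dots=h_r=0$$
has a nonsingular Jacobian in $(\ell,\nu)$. Its nearby solutions solve (4.1), by convexity. So regularity persists near $\vartheta^*$, and $\ell^*$, $\nu_i$, $\alpha_i$, $\kappa_i$ and $\Gamma$ are smooth there.

*Tightness.* Theorem 1(a) gives $\hat\vartheta\to_p\vartheta^*$. Write $\vartheta=\vartheta^*+x/\sqrt L$, restricted to a small fixed neighbourhood of $\vartheta^*$. Let $h_\vartheta$ and $\delta_j(\vartheta)$ be the quantities of Section 4 and Appendix C at $\vartheta$. Then
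$$Lh_\vartheta(\omega_j)\ge\delta_j(\vartheta)^2/C,\qquad \delta_j(\vartheta^*)\le\delta_j(\vartheta)+C|x|.$$
Treat the cases $E_j<L/2$ and $E_j\ge L/2$ separately, and use the bound on $U_n$ at $\vartheta^*$. Uniformly in $x$, this gives
$$\max_jE_j\{1-h_\vartheta(\omega_j)\}\le L-\tfrac12\log L+2\log(2+|x|)+O_p(1).$$
Multiplying $\ell^*(\vartheta)$ by $L$ and dividing by this maximum produces a point of $K_n$. Since $\Gamma(\vartheta)\ge\Gamma(\vartheta^*)+|x|^2/(CL)$, Lemma 1 yields
$$\frac{L^2}{2n}W^*\ge\Gamma(\vartheta^*)\big(L+\tfrac12\log L\big)+|x|^2/C-C\log(2+|x|)-O_p(1).\tag{D.1}$$
Comparison with Theorem 2(I) at $x=0$ shows that $\sqrt L(\hat\vartheta-\vartheta^*)=O_p(1)$.

*Convergence.* Work in the almost sure representation of Appendix C, and let $x_n\to x$. Repeat the proof of Lemma 2 with $\ell^*,\alpha_i,\nu_i,\kappa_i,b_i$ evaluated at $\vartheta_n=\vartheta^*+x_n/\sqrt L$. These quantities change by $O(L^{-1/2})$. Hence $e_n$ changes by $o(1)$, $U_n$ stays bounded above, and the Taylor estimates hold uniformly. The only change in the limit is the translation of $t$ by $\sqrt{\kappa_i}\,x'\nabla\alpha_i$.

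Also $L\{\Gamma(\vartheta_n)-\Gamma(\vartheta^*)\}\to x'Hx/2$. Convergence along all such sequences is locally uniform convergence to a continuous limit. By Lemma 1, the centred process $L^2W^*/(2n)$ therefore converges in law, uniformly on compact sets of $x$, to $x'Hx/2-Y(x)$. By (D.1), this limit grows at least quadratically.

*Uniqueness.* The convex function
$$y\mapsto\max_x\{y'Hx-x'Hx/2+Y(x)\}$$
is finite, so it is differentiable almost everywhere. At each point of differentiability the maximizer is unique. By stationarity of $Y$, the probability of uniqueness does not depend on $y$. Fubini's theorem shows that this probability is one. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) now gives the stated convergence.

*Nondegeneracy.* Suppose the minimizer is almost surely a constant $x_0$. Stationarity and continuity then give, almost surely for all $x$ and $y$,
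$$Y(x)-Y(y)\le x_0'H(x-y)+\tfrac12(x-y)'H(x-y).$$
Exchanging $x$ and $y$ shows that $Y$ is affine with gradient $Hx_0$. Being stationary, it must be constant in $x$.

Now choose $x$ with $x'\nabla\alpha_i\ne0$ for some $i$. Bound $Y(sx)$ from below by minimizing each interior $M_i$ separately. By Proposition 1 with $r=1$, each such minimum has the law of $\xi^2/2-\log\eta$, which is unbounded above. The joint translation of those Poisson processes that move with $s$ is mixing. Hence $\sup_sY(sx)=\infty$ almost surely, a contradiction. ∎

## Appendix E

*Proof of Proposition 2.* The scale of $f$ is immaterial, so take $f=1/A_0$. Then $v=-A_0^{-1}\partial A/\partial\beta$. By a dimension count, the functions $\ell'v$ are exactly the ratios $N/A_0$ in which $N$ is a cosine polynomial of degree at most $p$ with $\langle N/A\rangle=0$.

By the Fejér–Riesz theorem, the points of $K$ correspond to
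$$A_0+N=\Big|\sum_{s=0}^px_se^{is\omega}\Big|^2,\qquad x\in\mathbb R^{p+1},\qquad x'\Sigma_\beta x=\langle A_0/A\rangle .$$
Since $1+m_1(\ell)=x'\Sigma_0x$, maximizing over $x$ gives (6.1).

The Toeplitz matrix $\lambda_1\Sigma_\beta-\Sigma_0$ is singular and nonnegative definite. Carathéodory's theorem (Grenander and Szegő, 1958, §4.1) states that such a matrix is the moment matrix of a unique positive measure on the circle, whose number of atoms equals the rank. The measure is symmetric because the matrix is real.

Suppose first that $\lambda_1$ is not simple. The measure then has at most $p-1$ atoms, so it belongs to one of finitely many families with at most $p-1$ real parameters. By the Yule–Walker equations, $\beta$ is a smooth function of these parameters. Such $\beta$ therefore form a null set.

Suppose now that $\lambda_1$ is simple. There are $p$ atoms, and the maximizing polynomial $\sum_sx_sz^s$ vanishes at each of them. They are thus its $p$ simple zeros, which proves (R1). There are also $\sigma_i>0$ such that, for every cosine polynomial $N$ of degree at most $p$,
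$$\lambda_1\langle N/A\rangle-\langle N/A_0\rangle=\sum_i\sigma_iN(\alpha_i).$$
This gives the identity in (R2), with $\nu_i=\sigma_iA_0(\alpha_i)>0$.

Consider the $p$ vectors consisting of all $v(\alpha_i)$ and of $\dot v(\alpha_i)$ for interior $\alpha_i$. Suppose $\ell$ is orthogonal to all of them. As a polynomial in $\cos\omega$, the corresponding $N$ then has all $p$ zeros of $A_0h$, counted with multiplicity. So $N$ is a multiple of $A_0h$, and $\langle N/A\rangle=0$ forces $N=0$.

These vectors therefore form a basis of $\mathbb R^p$, which completes (R2) and proves (R3). It also shows that the interior $b_i$ form a basis of the dual of $\mathcal T$. Hence $P$ is diagonal, with entry $1$ for interior $\alpha_i$ and $0$ for endpoints. Proposition 1 now gives the stated law. ∎
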